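\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{A Short Proof that Computable Universal Learners\\ Have No Distribution-Independent Sample Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An algorithm that chooses its own sample size can learn every computable classifier.
Soloveichik proved that for each such algorithm there is a single computable target on which, by a change of distribution alone, it can be made to request arbitrarily many samples.
We give a simpler proof.
We run the learner on two labelings that agree on the first $m$ samples and are opposite on the other points of a finite set.
Both runs can succeed only if the learner requests a further sample, so the whole statistical estimate is a union bound over two events.
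The proof is self-contained, improves the probability in the theorem to $1-2\delta$, and needs no halting assumption on the runs that fail.
\end{abstract}

\section{Introduction}

Imagine paying an expert to label examples for a learning program, one at a time, until the program announces that it has enough.
All we know about the expert is that the labels follow some computable rule.
We should expect a complicated rule to cost more than a simple one.
But we might hope that each rule has a finite price that covers every distribution of the examples.

Soloveichik~\cite{soloveichik} showed that learning is possible in this setting, and that a learner with access to the halting oracle fulfills this hope.
His main theorem is that no computable learner does.
For each one there is a fixed computable rule on which, for small confidence and accuracy parameters $\delta$ and $\eps$, any sample budget is likely to be exceeded under a suitable distribution.

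The original proof passes through an auxiliary quantity, the learner's expected error on a random test point.
It bounds this quantity from below using the probability of stopping early, bounds it from above using $\delta$ and $\eps$, solves the resulting inequality, and lets the support of the distribution grow.
The target concept is built by computing stopping probabilities exactly and optimizing over them, which requires every simulation of the learner to terminate.

Here we show that none of these steps is needed.
We apply the learning guarantee, just as it is stated, to two labelings at once.
With probability at least $1-2\delta$ the learner succeeds on both, and to do so it must tell them apart.
This gives the final bound on a set of about $m/(1-2\eps)$ points, where $m$ is the sample budget.
The target concept then only has to wait until it sees some labeling reach that bound.

\section{Relation to Previous Work}

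The model and the theorem are from~\cite{soloveichik}, and the proof there is the only earlier one we know.
We keep two of its ideas: a bad labeling of a finite set is shown to exist by choosing one at random, and a single concept assembles bad labelings of disjoint finite sets by simulating the learner.
The expected-error calculation that we remove goes back to the lower bound of Blumer et al.~\cite{blumer}.
Learners that decide when to stop sampling were studied earlier by Linial, Mansour and Rivest~\cite{linial} and by Schuurmans and Greiner~\cite{schuurmans}.

Our replacement uses familiar tools.
Comparing two targets that the data cannot distinguish is the two-point method associated with Le Cam.
Flipping unseen labels is a standard symmetry in no-free-lunch arguments; for instance, \cite[Theorem 5.1]{ssbd} flips one unseen label at a time in order to estimate the expected error.
We claim neither device as new.
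Our contribution is to observe that flipping all unseen labels together bounds the stopping probability directly, in a form that the target concept can search for.

There are related negative results for learners that receive a sample of prescribed size and return classifiers that halt on the points being classified.
Ryabko~\cite{ryabko} used a compression argument to rule out sample bounds that are computable from the length of the target's program.
Agarwal et al.~\cite[Lemma 19]{agarwal} gave a computable no-free-lunch theorem, which finds a labeling of $2m$ points on which $m$ samples leave error at least $1/8$ with probability at least $1/7$; see also Sterkenburg~\cite{sterkenburg}.
In these results the target depends on the bound to be exceeded, whereas here one target must exceed all bounds.
Our proof does not invoke any of the results in this section.

\section{Definitions}

We use the model of~\cite{soloveichik}.
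The \emph{sample space} is $X=\{0,1\}^*$.
The \emph{concept space} $C$ consists of the total recursive functions from $X$ to $\{0,1\}$, and the \emph{hypothesis space} $H$ consists of the partial recursive ones, represented by programs.
The \emph{error} of $h\in H$ against $c\in C$ under a distribution $D$ is $\Pr_{x\sim D}[h(x)\neq c(x)]$, where failure to halt counts as a mistake.
The parameters $\delta\in(0,1)$ and $\eps\in(0,1/2)$ are encoded as finite strings, as in~\cite{soloveichik}; we take them to be rational.

\begin{definition}\label{def:learner}
A \emph{learning algorithm} is an algorithm $A$ that receives $\delta,\eps$, requests labeled samples one at a time, and has the following property.
For every $c\in C$ and every distribution $D$ over $X$, if the samples are drawn independently from $D$ and labeled by $c$, then $A$ halts, and with probability at least $1-\delta$ it outputs a hypothesis in $H$ with error less than $\eps$.
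A run with such an output is said to \emph{succeed}.
\end{definition}

A \emph{labeling} of a finite set $B\subset X$ is a function $f:B\to\{0,1\}$.
Extended by $0$ outside $B$, it is a concept in $C$, so the guarantee of Definition~\ref{def:learner} applies to it.

\section{Results}

We prove the theorem in the following form.

\begin{theorem}\label{thm:main}
For every learning algorithm $A$ there is a concept $c\in C$ with the following property.
For all $\delta,\eps$ and all $m\in\mathbb N$, there is a distribution $D$ over $X$ such that $A$, given $\delta,\eps$ and samples from $D$ labeled by $c$, requests more than $m$ samples with probability at least $1-2\delta$.
\end{theorem}

The statement in~\cite{soloveichik} has, in place of $1-2\delta$, an arbitrary $\rho<1-2(\delta+(1-\delta)\eps)$.
Every such $\rho$ is smaller than $1-2\delta$, so Theorem~\ref{thm:main} implies it.

We begin with a single triple $(\delta,\eps,m)$.
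Call a labeling $f$ of a finite nonempty set $B\subset X$ \emph{slow} for this triple if $A$, given $\delta,\eps$ and uniform samples from $B$ labeled by $f$, requests more than $m$ samples with probability at least $1-2\delta$.

\begin{lemma}\label{lem:slow}
If $|B|>m/(1-2\eps)$, then $B$ has a slow labeling.
\end{lemma}

\begin{proof}
Choose a labeling $f$ of $B$ and points $x_1,x_2,\ldots\in B$, all uniformly and independently.
Let $g$ equal $f$ on $\{x_1,\dots,x_m\}$ and $1-f$ on the rest of $B$.
For each fixed sequence of points the map $f\mapsto g$ is a bijection, so $g$ is also uniform and independent of the points.
Run $A$ twice on $x_1,x_2,\ldots$, once with labels from $f$ and once with labels from $g$.
Each run fails with probability at most $\delta$, so with probability at least $1-2\delta$ both succeed.

The two labelings differ on at least $|B|-m>2\eps|B|$ points, and at each of these points any hypothesis is wrong for at least one of them.
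Thus no hypothesis has error less than $\eps$ against both, and when both runs succeed their outputs differ.
Since their first $m$ labeled samples are identical, both runs must then have requested more than $m$ samples.
So the run on $f$ does this with probability at least $1-2\delta$ on average over $f$, and hence for some fixed $f$.
\end{proof}

It remains to give each triple its own part of the sample space.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
Enumerate the triples $(\delta,\eps,m)$ recursively.
Cut $X$, in length-lexicographic order, into consecutive blocks, one for each triple, of size $\lfloor m/(1-2\eps)\rfloor+1$.

To compute $c(x)$, find the block $B$ containing $x$ and its triple $(\delta,\eps,m)$.
For every labeling $f$ of $B$ and every sequence in $B^m$, simulate $A$ with inputs $\delta,\eps$ on that sequence labeled by $f$.
Run these finitely many simulations in parallel on a fixed schedule, ending each one if it requests sample $m+1$.
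Take the first $f$ for which at least $(1-2\delta)|B|^m$ simulations have made this request, breaking ties lexicographically, and output $f(x)$.

A labeling eventually reaches this count exactly when it is slow, so the search ends by Lemma~\ref{lem:slow}.
Hence $c\in C$.
The search is the same for all $x\in B$, so the restriction of $c$ to each block is slow for that block's triple.
Given $(\delta,\eps,m)$, take $D$ to be uniform on its block.
\qed

\medskip
The proof uses only the probability of success in Definition~\ref{def:learner}.
The theorem therefore holds even if the failing runs may go on forever.
This includes runs that diverge after finitely many requests, which are excluded in~\cite{soloveichik}.

Like the original proof, ours treats $A$ as deterministic.
If $A$ also tosses fair coins, Lemma~\ref{lem:slow} is proved by giving both runs the same coins.
Letting the search range over finite sequences of tosses as well then approximates from below, for each labeling, the probability of more than $m$ requests.
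We stop when one approximation exceeds $1-2(\delta+(1-\delta)\eps)$, which must happen because this number is strictly less than $1-2\delta$.
Thus the statement of~\cite{soloveichik} holds for randomized learners too.

\section{Conclusion}

The absence of a distribution-independent sample bound comes down to two facts.
A learner cannot give different answers on two labelings until it has seen them differ, and a request for one more sample is an event that a program can wait for.
The first fact holds for any learner, computable or not, and supplies a slow labeling for each budget.
The second is the only place where computability of the learner enters, and it joins these labelings into one computable concept.

\begin{thebibliography}{9}

\bibitem{agarwal}
S.~Agarwal, N.~Ananthakrishnan, S.~Ben-David, T.~Lechner, and R.~Urner.
On learnability with computable learners.
In \emph{Algorithmic Learning Theory}, PMLR 117:48--60, 2020.

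\bibitem{blumer}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Learnability and the Vapnik-Chervonenkis dimension.
\emph{Journal of the ACM}, 36(4):929--965, 1989.

\bibitem{linial}
N.~Linial, Y.~Mansour, and R.~L. Rivest.
Results on learnability and the Vapnik-Chervonenkis dimension.
\emph{Information and Computation}, 90(1):33--49, 1991.

\bibitem{ryabko}
D.~Ryabko.
On computability of pattern recognition problems.
In \emph{Algorithmic Learning Theory}, 2005. arXiv:cs/0502074.

\bibitem{schuurmans}
D.~Schuurmans and R.~Greiner.
Sequential PAC learning.
In \emph{Conference on Computational Learning Theory}, pages 377--384, 1995.

\bibitem{ssbd}
S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press, 2014.

\bibitem{soloveichik}
D.~Soloveichik.
Statistical learning of arbitrary computable classifiers.
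arXiv:0806.3537, 2008.

\bibitem{sterkenburg}
T.~F. Sterkenburg.
On characterizations of learnability with computable learners.
In \emph{Conference on Learning Theory}, PMLR 178:3365--3379, 2022.

\end{thebibliography}

\end{document}
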